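# A Short Proof of the Smith–Sørensen Theorem on Observational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smith and Sørensen characterized the limit beliefs of individuals who learn from each other's actions, given two states, finitely many actions and preference types, and noise. We derive this characterization from a telescoping identity and an elementary inequality. One argument covers signals with and without atoms. With several rational types, two clauses of the original statement fail as written; we give counterexamples and prove the amended clauses.

The herding theorem for one type without noise follows in a few lines. A similar device yields the local stability theorem, whose one-sided form needs an extra hypothesis.

## 1. INTRODUCTION

Imagine an endless queue of people, each of whom must pick one action whose payoff depends on an unknown binary state. Everyone has a private signal and sees what all those ahead of her did. Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992) found that such a queue can lock into the wrong action forever.

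Smith and Sørensen (2000) (hereafter SS) determined what can happen with general signals, hidden preference types, and noise. Their main characterization is their Theorem 1.[^1] With one rational type, public beliefs approach a set where private signals no longer matter, so the truth is learned if signals are unbounded in strength. With several types, beliefs may instead stall where the types' responses to their signals cancel out.

Why should this take a long proof? SS follow the *ratio* of an action's chances in the two states. The ratio has a denominator that can vanish, and it jumps when signals have atoms. They therefore develop a stationarity theory for Markov-martingale processes and a stochastic dominance lemma, prove the single-type result for continuous dynamics, and then prove it again by cases for discontinuous ones. Later work has a shorter route through the value of information (Arieli and Mueller-Frank (2021), Chen (2026)). But that route needs each individual to be able to secure her predecessor's payoff by copying her, which noise and diverse tastes prevent.

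We follow the *difference* of the two chances. Differences add across actions, and noise drops out of them. The proof has two steps.

1. The square root of the public likelihood ratio falls, in expectation, in proportion to the squared Hellinger distance between the two action distributions. So the differences vanish unless the truth is learned (Lemma 1).
2. For any cutoff rule, the difference is at least a *continuous* function of the cutoff, which is positive strictly inside the range of signals (Lemma 2). So one can pass to the limit whether or not there are atoms.

Each lemma takes a few lines, and no result on social learning is assumed. Theorem 1 below gives parts (a), (b) and (e) of the SS theorem as they state them. Their parts (c) and (d) are slightly too strong, and we prove them in amended form. In (c), if signals have atoms, a confounding outcome must be allowed to use either of two tie-breaking rules. In (d), with several types, incomplete learning may take the form of confounding alone, with no incorrect cascade. Two examples show that these changes are forced.

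We also reprove the SS theorems on herds and on local stability (their Theorems 3 and 4). For the latter, a small power of the distance to the fixed point replaces their coupling with a linear system. We do not revisit their Theorems 2 and 5.

Section 2 sets out the model, and section 3 gives the examples. Section 4 proves the main theorem and deduces herding, while section 5 treats stability. The conclusion offers an extension and credits the sources of the method.

## 2. THE FRAMEWORK

### 2.1 The Model

**States.** The state is $H$ or $L$, with prior odds $\ell_0\in(0,\infty)$ of $L$ against $H$. Write $P^s$ for probability in state $s$. Unless marked otherwise, probabilities and expectations are taken in state $H$.

**Private Beliefs.** Individuals $n=1,2,\ldots$ receive conditionally i.i.d. signals, whose laws in the two states are distinct and mutually absolutely continuous. Let $z\in(0,\infty)$ be a signal's likelihood ratio of $L$ against $H$, so that the *private belief* in $H$ is $p=1/(1+z)$. By the definition of a likelihood ratio,

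$$P^L(z\in B)=E[z;\,z\in B],\qquad\text{and in particular}\qquad Ez=1. \tag{1}$$

Let $\underline z$ and $\bar z$ be the essential infimum and supremum of $z$. As $z$ is not constant, $\underline z<1<\bar z$. Private beliefs are *bounded* if $\underline z>0$ and $\bar z<\infty$, and *unbounded* if $\underline z=0$ and $\bar z=\infty$. The top of their support is $\bar b=1/(1+\underline z)$.

**Types and Actions.** The action set $\mathcal M$ is finite. With chance $\kappa_m\ge0$, an individual is a noise type who always takes action $m$. With the remaining chance $\kappa>0$ she is rational, and then has type $t\in\{1,\ldots,T\}$ with chance $\lambda^t$. Types are private, i.i.d., and independent of the state and signals. A rational individual maximizes her expected payoff given her signal and all earlier actions. As in SS, type $t$ has $M_t\ge2$ undominated actions, each uniquely optimal on some interval of beliefs.

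### 2.2 The Individual Decision Rule

Let $\ell$ be the *public likelihood ratio*, the odds of $L$ against $H$ given past actions. An individual's posterior odds are $\ell z$. Expected payoffs are affine in the posterior probability. So we may label type $t$'s undominated actions $a^t_1,\ldots,a^t_{M_t}$, with cutoffs $\infty=c^t_0>c^t_1>\cdots>c^t_{M_t}=0$, such that

$$\text{type } t \text{ takes } a^t_j \iff c^t_j\le \ell z<c^t_{j-1}. \tag{2}$$

This incorporates the SS tie-breaking rule. Action $a^t_{M_t}$ is best in state $H$. Call $c_j^t$ *interior* if $1\le j<M_t$, and let $\underline c$ and $\bar c$ be the least and greatest interior cutoffs of any type.

Type $t$'s cascade set for action $a^t_j$ is

$$J^t_j=\{\ell\in(0,\infty):\ c^t_j\le\ell\underline z\ \text{ and }\ \ell\bar z\le c^t_{j-1}\},$$

with the point $0$ added when $j=M_t$. The *cascade set* is $J=\bigcap_t\bigcup_jJ^t_j$. Its correct part is $J^H=\bigcap_tJ^t_{M_t}=[0,\underline c/\bar z]$. For $\ell>0$, these definitions say that

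$$\ell\in J\iff c^t_j/\ell\notin(\underline z,\bar z)\ \text{ for every interior cutoff } c^t_j. \tag{3}$$

### 2.3 Belief Dynamics

Let $\rho^t(m|s,\ell)$ be the chance that rule (2) selects action $m$ in state $s$. The overall chance of $m$, and the public likelihood ratio after it, are

$$\psi(m|s,\ell)=\kappa_m+\kappa\sum_t\lambda^t\rho^t(m|s,\ell),\qquad \varphi(m,\ell)=\ell\,\frac{\psi(m|L,\ell)}{\psi(m|H,\ell)}. \tag{4}$$

Let $\ell_n$ be the ratio after $n$ actions. By (1), the same actions have positive chance in both states. So $\langle\ell_n\rangle$ is a positive martingale in state $H$.

We use the Martingale Convergence Theorem in this form: *a nonnegative supermartingale converges almost surely to a finite limit, whose mean is at most the initial mean, with equality for a bounded martingale* (Williams (1991)). Thus $\ell_n\to\ell_\infty<\infty$ a.s., and $E\ell_\infty\le\ell_0$. In particular, fully wrong learning has probability zero.

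Define the *differences*

$$\Delta(m,\ell)=\psi(m|L,\ell)-\psi(m|H,\ell).$$

The map $\ell\mapsto P^s(\ell z\ge c)$ is right-continuous, with left limit $P^s(\ell z>c)$. Hence $\Delta(m,\cdot)$ is right-continuous, and its left limit $\Delta(m,\ell-)$ is its value when ties are broken the opposite way. The *confounding outcomes* under the two rules are

$$K=\{\ell\notin J:\Delta(\cdot,\ell)=0\},\qquad K^-=\{\ell\notin J:\Delta(\cdot,\ell-)=0\}.$$

If $z$ has no atoms, then $K^-=K$.

## 3. EXAMPLES

These examples explain the wording of Theorem 1. Its proof does not use them.

### 3.1 Confounding Without Incorrect Cascades

Consider this instance of the SS driving example. There are two actions and no noise, $\ell_0=1$, and $z$ is uniform on $[1/2,3/2]$ in state $H$. Type $U$ has frequency $4/5$ and takes action 1 iff $\ell z\ge1$. Type $V$ has frequency $1/5$ and takes action 2 iff $\ell z\ge2$. Then $J^H=[0,2/3]$ and $J\setminus J^H=[4,\infty)$. From (1) and (4):

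| | $2/3\le\ell\le4/3$ | $4/3\le\ell\le2$ |
|---|---|---|
| $\psi(2\mid H,\ell)$ | $(4-2\ell)/(5\ell)$ | $(4-\ell)/(10\ell)$ |
| $\psi(2\mid L,\ell)$ | $(4-\ell^2)/(10\ell^2)$ | $1/8$ |
| $\varphi(1,\ell)$ | $(11\ell^2-4)/(14\ell-8)$ | $35\ell^2/(44\ell-16)$ |
| $\varphi(2,\ell)$ | $(2+\ell)/4$ | $5\ell^2/(16-4\ell)$ |

On $[2/3,16/9]$, both continuations are continuous and strictly increasing,[^2] and each fixes exactly the two endpoints. So $\ell_n$ stays in $(2/3,16/9)$. Some action recurs infinitely often, so $\ell_\infty$ is fixed by its continuation and is therefore an endpoint. Since $E\ell_\infty=1$, the limit is $2/3\in J^H$ with chance $7/10$, and $16/9\in K$ with chance $3/10$.

Beliefs are bounded and $\ell_0\notin J^H$, yet $\ell_\infty$ never lies in $J\setminus J^H$. The first claim of SS Theorem 1(d) thus fails for two types.

### 3.2 An Atom at the Confounding Outcome

Now replace the state-$H$ mass on $[1/2,9/16]$ by atoms of size $1/32$ at $1/2$ and at $9/16$. This preserves $Ez=1$, so (1) still defines a law in state $L$. The set $J$ is unchanged.

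For $\ell<16/9$, both signal cutoffs $1/\ell$ and $2/\ell$ exceed $9/16$. So the process $\langle\ell_n\rangle$ has the same law as before, and tends to $16/9$ with chance $3/10$. But at $\ell=16/9$, a type $U$ with $z=9/16$ is indifferent and takes action 1. Hence

$$\psi(1|H,16/9)=\tfrac78+\tfrac1{40}\ \ne\ \tfrac78+\tfrac9{640}=\psi(1|L,16/9).$$

The limit $16/9$ lies in $K^-$ but not in $J\cup K$, contrary to SS Theorem 1(c).

## 4. LONG RUN BELIEFS AND ACTIONS

### 4.1 Limit Beliefs: Cascades and Confounding

**A. Two Lemmas.** The first says that the differences vanish near any positive limit.

**Lemma 1** *If $\hat\ell>0$ lies in $\operatorname{supp}(\ell_\infty)$, then there are positive numbers $y_k\to\hat\ell$ with $\Delta(m,y_k)\to0$ for every action $m$.*

*Proof:* Put

$$D(\ell)=\tfrac12\sum_m\Big(\sqrt{\psi(m|L,\ell)}-\sqrt{\psi(m|H,\ell)}\Big)^2=1-\sum_m\sqrt{\psi(m|L,\ell)\,\psi(m|H,\ell)}.$$

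By (4), $E[\sqrt{\ell_{n+1}}\mid\ell_n]=\sqrt{\ell_n}\,(1-D(\ell_n))$. Taking expectations and telescoping,

$$E\sum_{n\ge0}\sqrt{\ell_n}\,D(\ell_n)\le\sqrt{\ell_0}. \tag{5}$$

So on almost every path with $\ell_\infty>0$, we have $D(\ell_n)\to0$, and thus $\Delta(\cdot,\ell_n)\to0$. Since $\hat\ell$ is in the support, some such path has $|\ell_\infty-\hat\ell|<1/k$. Let $y_k$ be a term of it so late that $|y_k-\hat\ell|$ and every $|\Delta(m,y_k)|$ are below $1/k$. ◇

The second bounds the difference generated by a cutoff rule. For $x>0$, let

$$g(x)=\min\{E(z-x)^+,\ E(x-z)^+\}.$$

Both expectations are 1-Lipschitz in $x$. The first is positive iff $x<\bar z$, and the second iff $x>\underline z$. So $g$ is continuous, nonnegative, and positive exactly on $(\underline z,\bar z)$.

**Lemma 2** *For all $x>0$, we have $P^L(z\ge x)-P^H(z\ge x)\ge g(x)$.*

*Proof:* By (1), the left side equals both $E[z-1;\,z\ge x]$ and $E[1-z;\,z<x]$. If $x\ge1$, the first is at least $E(z-x)^+$. If $x\le1$, the second is at least $E(x-z)^+$. ◇

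**B. The Characterization.**

**Theorem 1** *Let the state be $H$, with any noise level $1-\kappa<1$.*

*(a) With one rational type, $\operatorname{supp}(\ell_\infty)\subseteq J$.*

*(b) With one rational type and unbounded private beliefs, $\ell_n\to0$ almost surely.*

*(c) With any number of rational types, $\operatorname{supp}(\ell_\infty)\subseteq J\cup K\cup K^-$. This set is $J\cup K$ if private beliefs have no atoms.*

*(d) Let private beliefs be bounded. If $\ell_0\notin J^H$, then $\ell_\infty\notin J^H$ with positive chance. If in addition $T=1$ or $K\cup K^-=\varnothing$, then $\ell_\infty\in J\setminus J^H$ with positive chance. For any $\ell_0$, no point $\ell^*\ne\ell_0$ is the limit almost surely.*

*(e) $\Pr(\ell_\infty\in J\setminus J^H)\le\ell_0\,\underline z/\underline c$. So for fixed payoffs and prior, the chance of an incorrect limit cascade vanishes along any sequence of signal distributions with $\bar b\to1$.*

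*Proof of (a):* Since $0\in J$, take $\hat\ell>0$ in the support, and $y_k$ as in Lemma 1. Drop the type superscript, and fix an interior cutoff $c_j$. By (2), the rational type takes one of $a_1,\ldots,a_j$ iff $z\ge c_j/\ell$. The noise terms cancel in $\Delta$, so Lemma 2 gives

$$\sum_{i\le j}\Delta(a_i,y_k)=\kappa\big[P^L(z\ge c_j/y_k)-P^H(z\ge c_j/y_k)\big]\ \ge\ \kappa\,g(c_j/y_k). \tag{6}$$

Letting $k\to\infty$ yields $g(c_j/\hat\ell)=0$. This holds for every interior cutoff, so $\hat\ell\in J$ by (3). □

*Proof of (b):* Here $(\underline z,\bar z)=(0,\infty)$, so $J=\{0\}$ by (3). □

*Proof of (c):* Take $\hat\ell\notin J$ in the support, and $y_k$ as in Lemma 1. If $y_k\ge\hat\ell$ infinitely often, then $\Delta(\cdot,\hat\ell)=0$ by right-continuity. Otherwise $\Delta(\cdot,\hat\ell-)=0$. □

*Proof of (d):* Above $\bar c/\underline z$, each rational type takes $a^t_1$ whatever her signal, so $\ell_n$ stops moving. By (1) and (4), one step multiplies $\ell_n$ by at most $\bar z$. Hence $\ell_n\le\max\{\ell_0,\ \bar z\bar c/\underline z\}$ for all $n$, and so $E\ell_\infty=\ell_0$. Thus $\ell_\infty$ cannot lie a.s. in a closed interval that omits $\ell_0$. Apply this to $J^H$ and to $\{\ell^*\}$, and use (a) or (c) for the middle claim. □

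*Proof of (e):* If $\ell\in J\setminus J^H$, then $\ell\in J^t_j$ for some $t$ and some $j<M_t$, so $\ell\underline z\ge\underline c$. By Markov's inequality, $\Pr(\ell_\infty\underline z\ge\underline c)\le\ell_0\underline z/\underline c$. Finally, $\bar b\to1$ means $\underline z\to0$. □

The proof of (e) does not involve the tie-breaking rule, so exchanging the states gives its counterpart in state $L$.

### 4.2 Herds with One Rational Type and No Noise

A *herd* on an action occurs if all but finitely many individuals take it.

**Theorem 2** *Let $T=1$ and $\kappa=1$, and let the state be $H$.*

*(a) A herd almost surely occurs.*

*(b) With unbounded private beliefs, it is almost surely on the best action.*

*(c) With bounded private beliefs and $\ell_0\notin J^H$, it is on another action with positive chance.*

*Proof:* By (1), (2) and (4), action $a_j$ moves the public ratio from $\ell$ to

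$$E[\ell z\mid c_j\le\ell z<c_{j-1}]\in[c_j,c_{j-1}).$$

So the interval containing $\ell_n$ identifies the $n$th action. By Theorem 1(a), $\ell_\infty\in J$ a.s. Since $1\in(\underline z,\bar z)$, (3) shows that $\ell_\infty$ is not an interior cutoff. Hence $\ell_n$ eventually stays in the interval containing $\ell_\infty$, which proves (a).

The herd is on the best action iff $\ell_\infty<\underline c$. This holds if $\ell_\infty=0$. It fails if $\ell_\infty\in J\setminus J^H$, for then $\ell_\infty\ge\ell_\infty\underline z\ge\underline c$. So (b) and (c) follow from Theorem 1(b) and (d). ◇

## 5. STABLE OUTCOMES

### 5.1 Local Stability by a Small Power

Theorem 1 lists the candidate limits. To see which of them attract, consider any process on $\mathbb R$ that moves from $x$ to $\varphi(m,x)$ with chance $\psi(m|x)$, for $m$ in a finite set. Assume the martingale identity $\sum_m\psi(m|x)\varphi(m,x)=x$.

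Let $\hat x$ be a *fixed point*, meaning that $\varphi(m,\hat x)=\hat x$ for all $m$ in $\mathcal M_+=\{m:\psi(m|\hat x)>0\}$. Write

$$w_m=\psi(m|\hat x),\qquad d_m=\varphi_x(m,\hat x),\qquad\theta=\prod_{m\in\mathcal M_+}d_m^{\,w_m}.$$

**Theorem 3** *Let every $\psi(m|\cdot)$ and $\varphi(m,\cdot)$ be differentiable at $\hat x$, and every $\varphi(m,\cdot)$ be weakly increasing near $\hat x$. Suppose that $d_m\neq1$ for some $m\in\mathcal M_+$. Then:*

*(a) $\theta<1$.*

*(b) $\Pr(x_n\to\hat x)$ tends to one as $x_0\to\hat x$.*

*(c) Almost surely on $\{x_n\to\hat x\}$, we have $\eta^{-n}(x_n-\hat x)\to0$ for all $\eta>\theta$.*

*Suppose that only right derivatives exist. Then (a) holds provided $\varphi(m,\hat x)\ge\hat x$ for all $m$. Whenever (a) holds, so do (b) and (c) for $x_0\downarrow\hat x$, with convergence understood to require $x_n\ge\hat x$ eventually. The left-sided case is symmetric.*

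*Proof of (a):* Translate so that $\hat x=0$. Divide the martingale identity by $x$, and let $x\to0$:

$$1=\sum_{m\in\mathcal M_+}w_md_m+\sum_{m\notin\mathcal M_+}\psi_x(m|0)\,\varphi(m,0).$$

For $m\notin\mathcal M_+$, the function $\psi(m|\cdot)$ has a minimum at $0$. So the last sum is zero in the two-sided case, and nonnegative under the right-sided proviso. Since $d_m\ge0$, the inequality of arithmetic and geometric means gives $\theta\le\sum_{\mathcal M_+}w_md_m\le1$. Equality throughout would force $d_m=1$ on all of $\mathcal M_+$. □

*Proof of (b):* Fix $\eta\in(\theta,1)$. As $\alpha\downarrow0$, the power mean $(\sum_{\mathcal M_+}w_md_m^\alpha)^{1/\alpha}$ tends to the geometric mean $\theta$. So we can fix $\alpha\in(0,1)$ with $\sum_{\mathcal M_+}w_md_m^\alpha<\eta^\alpha$. As $x\to0$,

$$\sum_m\psi(m|x)\,\big|\varphi(m,x)/x\big|^\alpha\ \longrightarrow\ \sum_{m\in\mathcal M_+}w_md_m^\alpha,$$

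because each term with $m\notin\mathcal M_+$ is $O(|x|^{1-\alpha})$. Hence on some interval $N=(-\delta,\delta)$,

$$E\big[\,|x_{n+1}|^\alpha\mid x_n=x\big]\le\eta^\alpha|x|^\alpha.$$

Let $\tau$ be the first time that $x_n\notin N$. Then $Y_n=|\eta^{-(n\wedge\tau)}x_{n\wedge\tau}|^\alpha$ is a nonnegative supermartingale. Since $Y_n\ge\delta^\alpha$ when $\tau\le n$, we get

$$\Pr(\tau<\infty)\le(|x_0|/\delta)^\alpha.$$

Since $Y_n$ converges, $x_n=O(\eta^n)$ a.s. on $\{\tau=\infty\}$. This proves (b).

In the right-sided case, use $N=[0,\delta)$. For small $\delta$, the map $\varphi(m,\cdot)$ sends $N$ into $[0,\infty)$ if $\varphi(m,0)\ge0$, and into $(-\infty,-\delta]$ otherwise. So $|x_\tau|\ge\delta$ still holds for $x_0\in N$, and the argument is the same. □

*Proof of (c):* Restart the argument at time $k$. Then $x_n=O(\eta^n)$ a.s. on the event that $x_n\in N$ for all $n\ge k$. These events, for $k=0,1,\ldots$, cover the event of convergence. Now let $\eta\downarrow\theta$ along a sequence. □

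### 5.2 Two Illustrations

At the confounding outcome $16/9$ of §3.1, the slopes are $26/35$ and $14/5$, with chances $7/8$ and $1/8$. So it attracts nearby beliefs at rate $\theta=(26/35)^{7/8}(14/5)^{1/8}\approx0.88$.

SS state the one-sided case with no proviso, but one is needed. Let negative points stay put. Let $x\ge0$ move to $-1$ with chance $x/(1+2x)$, and to $2x$ otherwise. This martingale meets all the other right-sided hypotheses at $\hat x=0$. Yet $\theta=2$, and from $x_0>0$ it never converges to $0$.

## 6. CONCLUSION AND AN EXTENSION

### 6.1 A Vanishing Share of Rational Individuals

Inequality (5) does not need time-homogeneous dynamics. Suppose that $T=1$, and that individual $n+1$ is rational with a known chance $\kappa(n)$. By the Cauchy–Schwarz inequality, the sum of the differences over any set of actions is at most $\frac12\sum_m|\Delta(m,\ell)|\le\sqrt{2D(\ell)}$. So (5) and (6) give, for each interior cutoff,

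$$E\sum_{n\ge0}\kappa(n)^2\sqrt{\ell_n}\;g(c_j/\ell_n)^2\le2\sqrt{\ell_0}.$$

If $\ell_\infty\notin J$, then $\sqrt{\ell_n}\,g(c_j/\ell_n)^2$ has a positive limit for some $j$. Since $J$ is closed, Theorem 1(a) and (b) therefore persist whenever $\sum_n\kappa(n)^2=\infty$. Zhao (2026) obtains a criterion of this form for randomized reports of actions, with unbounded beliefs.

### 6.2 Links to Earlier Proofs

The theorems are due to SS, apart from the amendments and the explicit bounds. So are several steps that were already short and that we have kept: the bounded martingale in Theorem 1(d), the mean bound in Theorem 1(e), the overturning principle that opens the proof of Theorem 2, and the comparison of means in Theorem 3(a). Lemmas 1 and 2 and display (6) replace their Lemma A.1, their Appendix B, and both of their proofs of part (a). One supermartingale replaces the scalar part of their Appendix C and their separate treatment of rare jumps.

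The closest later proofs use the improvement principle or the value of information. See Acemoglu, Dahleh, Lobel, and Ozdaglar (2011), Arieli and Mueller-Frank (2021), Kartik, Lee, Liu, and Rappoport (2024), and Chen (2026). For one type without noise, the value of information argument is comparable in length to ours. These papers also cover networks or larger state spaces, which we do not. Zhao (2026) restores imitation under noise, for common preferences, by adding a statistical estimation step.

Our function $g$ is proportional to the value of a private signal in a two-action problem, and the use of its continuity comes from that literature. Lemma 2 turns it into a bound on how informative an action is, so no one needs to imitate anyone.

Square roots of likelihood ratios go back to Kakutani (1948). Fractional powers serve as supermartingales in the study of cascades by Peres, Rácz, Sly, and Stuhl (2020), and in the stability analysis of misspecified learning by Frick, Iijima, and Ishii (2023). Small powers of the distance to a fixed point are classical Lyapunov functions (Khasminskii (2012)). Our contribution is to combine these tools into one short proof that covers noise, atoms and diverse preferences together.

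[^1]: The numbering and wording attributed to SS are those of their manuscript of October 20, 1999.

[^2]: For $\varphi(1,\cdot)$, the derivative has the sign of $77\ell^2-88\ell+28>0$ on the first range, and of $11\ell^2-8\ell>0$ on the second.
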